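\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\G}{\mathfrak{G}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Xq}{\hat{\mathbf{X}}}
\newcommand{\xq}{\hat{\mathbf{x}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\std}{\hat{\theta}_N}
\newcommand{\rb}{\hat{\theta}^{\mathtt{rb}}_N}
\newcommand{\inc}{\tilde{\theta}_{N,T}}
\newcommand{\dtv}{d_{\mathsf{tv}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\MSE}{MSE}

\title{Symmetry-Aware Marginal Density Estimation\\ without Orbit Enumeration}
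\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symmetry-aware Rao-Blackwell estimator of a $k$-variable marginal enumerates an orbit of up to $n^k$ sequences of variables for each sample point. This cost is reduced for every automorphism group. With no assumption on the model, the same estimate is computed in time $n^{3k/4+O(1)}$ per sample point. For log-linear models with bounded local weights and weakly dependent variables, time $O(n^2/\varepsilon)$ per sample point is shown to suffice, for every fixed $k$, to come within a factor $1+\varepsilon$ of its mean squared error. The exponent $2$ is optimal for averages over parts of the orbit. For unrestricted models, an exponent independent of $k$ would contradict the exponential time hypothesis.
\end{abstract}

\section{Introduction}

Probabilistic models built from templates, such as Markov logic networks (MLNs) \citep{rd06}, repeat a few kinds of features over many objects. The repetition makes the models large, and it also gives them large automorphism groups. \citet{niepert13} used these groups to reduce the variance of sampling-based inference. His Rao-Blackwell estimator averages the indicator of a marginal assignment $\Xq=\xq$ over the orbit $\Xq^\G$ of the queried variables under an automorphism group $\G$.

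We study the cost of this average. For $N$ sample points and $R$ generators, Niepert's main theorem bounds the running time by $O((R+N)|\Xq^\G|)$. It also states that the mean squared error (MSE) is at most that of the standard estimator, with a condition for strict inequality. If $k$ of the $n$ variables are queried, the orbit can have order $n^k$ elements. Joint marginals are therefore most expensive in the most symmetric models, and the theorem does not say how much accuracy the expense buys.

Suppose that a fair coin is tossed $n$ times, and that we ask for the probability of $k/2$ heads followed by $k/2$ tails. The estimator averages about $n^k$ indicators. The average is close to $p^{k/2}(1-p)^{k/2}$, where $p$ is the observed fraction of heads. This function has a maximum at $1/2$, and $p$ fluctuates by $n^{-1/2}$, so the variance has order $n^{-2}$. No other bias or pattern gives a smaller order: the logarithm of $p^a(1-p)^b$ is strictly concave, so its first two derivatives never vanish together. The $n^k$ indicators are thus worth only about $n^2$ independent ones.

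We show that this limit holds for every permutation group and for a broad class of dependent variables. The class consists of log-linear models of bounded \emph{width} (total weight at a variable) that are \emph{weakly dependent}. The second condition holds, for instance, whenever the Gibbs sampler has relaxation time $O(n)$. In these models a small random part of the orbit is as good as the whole. For arbitrary models, we factor the orbit along a stabilizer chain and evaluate the estimator exactly with a matrix product. Table~\ref{tab} summarizes our main result, Theorem~\ref{thm:main}.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
 & Assumption on the model & Time per sample point & MSE\\
\hline
\citet{niepert13} & none & $|\Xq^\G|$, up to $n^k$ & Rao-Blackwell\\
Theorem~\ref{thm:main}(a), $k\ge3$ & none & $n^{(3k+1)/4+\delta}$ & identical\\
Theorem~\ref{thm:main}(a), large $N$ & none & $n^{\lceil k/2\rceil+\delta}$ & identical\\
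Theorem~\ref{thm:main}(c) & bounded width & $m^{\lfloor k/2\rfloor+1}/\varepsilon$ & within $1+\varepsilon$\\
Theorem~\ref{thm:main}(d) & also weak dependence & $m^{2}/\varepsilon$ & within $1+\varepsilon$\\
\hline
\end{tabular}
\caption{Running times for fixed $k$ and $\delta>0$, after polynomial preprocessing. Here $m\le n$ is the orbit length of a \emph{single} queried variable. The last two rows assume that the marginal is bounded away from zero, which is automatic if the width is bounded on all variables.}
\label{tab}
\end{table}

\section{Background}

We fix notation and state the known results that we use. Running times refer to a random-access machine that holds the sample points in memory and can draw uniform random integers.

\paragraph{Group Theory}
Let $P$ be a distribution of $n$ variables $\mathbf{X}$, each with at least $2$ and at most $v$ values. An automorphism group $\G$ is a group of permutations of the variables that preserve their value sets and $P$. It is given by $R$ generators. Permutations act on the right: $\A^\g$ is the image of a sequence of variables $\A$, and $\A^\G$ is its orbit.

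A \emph{query} is a sequence $\Xq$ of $k$ distinct variables together with values $\xq$. Let $\G_j$ be the subgroup that fixes each of the first $j$ query variables. The Schreier--Sims algorithm computes sets $\mathcal{T}_j$ of representatives for the right cosets of $\G_j$ in $\G_{j-1}$, with $|\mathcal{T}_j|\le n$. Its running time is a polynomial in $n$ and $R$ that does not depend on $k$ \citep{seress03}. This is our only preprocessing.

\paragraph{Point Estimation}
Let $s\langle\A\rangle$ denote the values that a joint assignment $s$ gives to $\A$, and put
\[
f_\A(s):=\I_{\{s\langle\A\rangle=\xq\}},\qquad f:=f_{\Xq},\qquad
h(s):=\frac{1}{|\Xq^\G|}\sum_{\A\in\Xq^\G}f_\A(s).
\]
The last sum is the \emph{orbit Hamming weight} of $s$. By invariance, all $f_\A$ and $h$ have mean $\theta:=P(\Xq=\xq)$. We write $\sigma^2:=\Var(h)$. For sample points $s_1,\dots,s_N$, the standard and Rao-Blackwell estimators are
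\[
\std:=\frac1N\sum_{i=1}^N f(s_i),\qquad \rb:=\frac1N\sum_{i=1}^N h(s_i).
\]
Except in Section~\ref{sec:mcmc}, the sample points are independent draws from $P$. The two MSEs are then $\theta(1-\theta)/N$ and $\sigma^2/N$. For $0<\theta<1$ we call their ratio $\Gamma:=\theta(1-\theta)/\sigma^2\in[1,\infty]$ the \emph{gain}.

\paragraph{Finite Markov Chains}
Let $\E_i$ denote conditional expectation given all variables except the $i$th. The random-scan Gibbs sampler has transition operator $\frac1n\sum_i\E_i$. Its \emph{relaxation time}, the inverse of its spectral gap, is at most $Cn$ exactly if every function $\phi$ satisfies
\begin{equation}\label{eq:poincare}
\Var(\phi)\le C\sum_{i=1}^n\E[(\phi-\E_i\phi)^2].
\end{equation}
If Dobrushin's influence matrix has spectral radius $\lambda<1$, then \eqref{eq:poincare} holds with $C=1/(1-\lambda)$ \citep{wu06}. We write $\dtv$ for total variation distance and $P_U$ for the marginal distribution of a set $U$ of variables.

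\paragraph{Matrix Multiplication}
Let $\omega(\mu,b,b)$ be the exponent of multiplying an $n^\mu\times n^b$ matrix by an $n^b\times n^b$ matrix over $\mathbb{Q}$. For every $\delta>0$, such a product of $0/1$ matrices takes time $O(n^{\omega(\mu,b,b)+\delta})$. For $\mu\ge b/2>0$,
\begin{equation}\label{eq:mm}
\omega(\mu,b,b)\le\mu+b+\frac{b^2}{4\mu}=\frac34(\mu+2b)+\frac{(\mu-b)^2}{4\mu}.
\end{equation}
The square case is due to \citet{openai26}. The general case is contained in Theorem~1.2 of \citet{abz26}, who follow Uzna\'nski.

\section{Related Work}

Automorphism groups have been used in Markov chain sampling \citep{niepert12}, variational inference \citep{bui13}, and exact inference \citep{holtzen19}. The estimator $\rb$ is due to \citet{niepert13}. \citet{chen20} analyze the same averaging as data augmentation.

Averaging over a random part of the terms is the idea behind incomplete U-statistics \citep{blom76}. The estimator we use and its variance formula are of this standard kind. The question is how many terms are needed. \citet{twj26} show that order $r/r_{\mathrm{inv}}$ random group elements attain the minimax rate of full augmentation in a function space of dimension $r$ whose invariant subspace has dimension $r_{\mathrm{inv}}$. For the span of the indicators $f_\A$ under the symmetric group, this ratio has order $n^k$. We compare with the error of $\rb$ on the given distribution and query, and we need only order $n^2$ terms.

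The closest precedent for our variance bound concerns induced subgraph counts in the random graph with independent edges. Their relative variance is at least of order $m^{-2}$, where $m$ is the number of vertex pairs \citep{jn91,janson95}. The sum-of-squares step in our proof generalizes the reason for this, namely that the coefficients of one edge and of two disjoint edges cannot both vanish. Those results use an orthogonal expansion for independent variables. We replace it with a covariance inequality in the style of \citet{cr51}, and we handle dependence and arbitrary groups by an invariant clustering of the query.

Our exact algorithm transfers the three-way split of \citet{np85} from cliques to group orbits. Its version for large $N$ is the familiar use of matrix products to evaluate a polynomial at many points \citep{nz04}. Faster methods exist for special orbits, such as those of subgraph counting \citep{cdm17}. We know of no earlier improvement on orbit enumeration for arbitrary groups.

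\section{Point Estimation without Orbit Enumeration}

We first record two ways of accessing the orbit without listing it. Throughout, $k$ is fixed. All proofs are in the appendix.

\begin{lemma}\label{lem:orbit}
After preprocessing, a uniform element of $\Xq^\G$ can be drawn in time $O(k^2)$. Moreover, let $k=a+2b$ with integers $a,b\ge0$. Then $\rb$ can be computed with one product of $0/1$ matrices of dimensions at most $Nn^a\times n^b$ and $n^b\times n^b$, and $O(Nn^{a+b}+n^{2b})$ further steps.
\end{lemma}

The cosets of $\G_a$ turn each sample point into up to $n^a$ inputs to the same bilinear form. Fast matrix multiplication therefore helps even when $N=1$.

The first part of the lemma lets us evaluate the \emph{incomplete Rao-Blackwell estimator}
\[
\inc:=\frac1{NT}\sum_{i=1}^N\sum_{j=1}^T f_{\A_{ij}}(s_i),
\]
where the $\A_{ij}$ are uniform in $\Xq^\G$ and independent of each other and of the sample points. We will see that its MSE is at most $(1+\Gamma/T)\MSE[\rb]$. We therefore need an upper bound on the gain, that is, a \emph{lower} bound on $\sigma^2$. Some assumption is necessary, since $\sigma^2=0$ if $P$ is supported on a single orbit of assignments.

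\begin{definition}
The distribution $P$ has \emph{width at most $W$} on a set $O$ of variables if
\[
P(s)\propto\psi(s)\exp\Big(\sum_j w_j\phi_j(s)\Big),
\]
where $\psi\ge0$ does not depend on the variables in $O$, each feature $\phi_j$ takes values in $[0,1]$ and depends only on a set $F_j$ of variables, and $\sum_{j:\,i\in F_j}3^{|F_j|}|w_j|\le W$ for every $i\in O$. We put $L:=1+3ve^W$.
\end{definition}

We use this only for the orbit $O$ of one query variable. The other variables may be subject to hard constraints. For features of bounded arity, the condition bounds the total absolute weight at a variable, and it does not restrict the degree or the treewidth. If $P$ has width at most $W$ on all variables, then every single-variable conditional probability is at least $1/(ve^W)$, and hence $\theta\ge(ve^W)^{-k}$.

We detect variance by overwriting variables. Fix a value $c$ of the variables in $O$. For $U\subseteq O$, let $r_U(s)$ be $s$ with all variables in $U$ reset to $c$. For a set $S\subseteq O$ and a family $\F$ of such sets, define
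\[
D_S\phi:=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\,\phi\circ r_U,\qquad
\Lambda(\F):=\sum_{S\in\F}\E[D_Sf].
\]
Thus $D_S$ is the product over $i\in S$ of the commuting operators $D_i\phi=\phi\circ r_{\{i\}}-\phi$. Since $D_Sf=0$ unless $S$ consists of query variables, $\Lambda(\F)$ depends on $P$ only through the distribution of $\Xq$. Nevertheless it controls the variance of the whole orbit average.

\begin{lemma}\label{lem:reset}
Let $P$ have width at most $W$ on an orbit $O$ of variables. Let $\F$ be a $\G$-invariant family of nonempty subsets of $O$, each of size at most $\ell$. Then, for every reset value,
\[
\Lambda(\F)^2\le L^\ell\,|\F|\,\sigma^2 .
\]
\end{lemma}

It remains to find a small invariant family for which the terms of $\Lambda(\F)$ do not cancel. For this we limit the number of strong dependencies.

\begin{definition}
Disjoint sets $U,U'$ of variables are \emph{$\eta$-dependent} if $\dtv(P_{U\cup U'},P_U\otimes P_{U'})>\eta$. The distribution $P$ is \emph{$(k,\eta,t)$-weakly dependent} if there are no pairwise disjoint sets $U,U_1,\dots,U_t$, each of at most $k$ variables, such that $U$ and $U_j$ are $\eta$-dependent for all $j$.
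\end{definition}

No rate of correlation decay is required, and the query variables may depend strongly on each other.

\begin{lemma}\label{lem:cluster}
Let $P$ be $(k,\eta,t)$-weakly dependent with $t\ge2$. Then there are a partition of the query variables into \emph{clusters}, a $\G$-invariant reflexive and symmetric relation \emph{near} on $\mathbf{X}$, and a distribution $\tilde P$ of $\Xq$ such that
\begin{enumerate}
\item[(a)] two query variables are near if and only if they lie in the same cluster;
\item[(b)] every variable is near at most $\beta:=((k+1)!\,t^k)^{3^k}$ variables;
\item[(c)] the clusters are independent under $\tilde P$, and $\dtv(P_{\Xq},\tilde P)\le k\eta$.
\end{enumerate}
\end{lemma}

The clusters take the place of the coin tosses in the introduction. This leads to the following bounds.

\begin{theorem}\label{thm:gain}
Let $O$ be the orbit of a query variable and $m=|O|$. Suppose that $P$ has width at most $W$ on $O$ and that $\theta>0$.
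\begin{enumerate}
\item[(a)] Let $z\le k/2$ be the minimum, over all values of the variables in $O$, of the number of query variables in $O$ to which $\xq$ assigns that value. Then $\Gamma\le(z+1)^2(Lm)^{z+1}/\theta$.
\item[(b)] If $P$ is $(k,\eta,t)$-weakly dependent with $t\ge2$ and $\eta\le\theta/(16k3^k)$, then
\[
\Gamma\le\frac1\theta\max\big\{16L^2m^2,\ L^k\beta^{k-1}m\big\}.
\]
\item[(c)] If the Gibbs sampler has relaxation time at most $Cn$, then $P$ is $(k,\eta,t)$-weakly dependent for all $\eta>0$ and $t\ge Ckv^k/\eta^2$. If, in addition, $O$ is a smallest orbit of a query variable, then $\Gamma\ge m/(Ck^2)$.
\end{enumerate}
\end{theorem}

\begin{example}
Consider the MLN on the $m=d(d-1)$ atoms friends(A,B) for distinct people A and B, with a unit clause of weight $w_1$ and a transitivity formula of weight $w_2/d$. Let $\G$ rename the $d$ people. The width is at most $3|w_1|+81|w_2|$, and Dobrushin's condition holds uniformly in $d$ when $|w_2|$ is small. A query for the friendship pattern among ten named people has an orbit of order $d^{10}$. Its gain is $O(d^4)$, and the same holds for any fixed number of people.
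\end{example}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $P$ be a distribution of $n$ variables, let $\G$ be an automorphism group given by $R$ generators, and let $\theta=P(\Xq=\xq)$ be a marginal of $k$ variables. Fix $k$ and $\delta\in(0,1]$, and let $\varepsilon\in(0,1]$. After preprocessing in time polynomial in $n$ and $R$, the following hold.
\begin{enumerate}
\item[(a)] For $k\ge3$, the estimator $\rb$ can be computed exactly and deterministically in time $O(Nn^{(3k+1)/4+\delta})$. For $k\ge2$ and $N\ge n^{\lceil k^2/\delta\rceil}$, time $O(Nn^{\lceil k/2\rceil+\delta})$ suffices.
\item[(b)] For $T\ge2$, the estimator $\inc$ takes time $O(NT)$, is unbiased, and satisfies $\MSE[\inc]\le\MSE[\std]$. The inequality is strict if and only if $0<h(s)<1$ for some $s$ with $P(s)>0$.
\item[(c)] Suppose that $\theta\ge\theta_0>0$ and that $P$ has width at most $W$ on the orbit of some query variable. Let $m\le n$ be the length of that orbit. Then
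\begin{equation}\label{eq:efficient}
\MSE[\inc]\le(1+\varepsilon)\MSE[\rb]
\end{equation}
holds with $T=O(m^{\lfloor k/2\rfloor+1}/\varepsilon)$.
\item[(d)] If, in addition, $P$ is $(k,\theta_0/(16k3^k),t)$-weakly dependent, then \eqref{eq:efficient} holds with $T=O(m^2/\varepsilon)$, and the running time is $O(Nm^2/\varepsilon)$. This applies, with $t$ depending only on $k,v,\theta_0,C$, whenever the Gibbs sampler has relaxation time at most $Cn$.
\end{enumerate}
The constant in (c) depends only on $k,v,W,\theta_0$, and that in (d) also on $t$. Neither depends on $\G$.
\end{theorem}

Part (a) has the hypotheses and the estimator of Niepert's theorem, with a smaller worst-case exponent. The preprocessing reveals $|\Xq^\G|$, so one can still enumerate the orbit when that is cheaper. Part (c) applies to strongly dependent models as well. If the query omits some value on $O$, as a conjunction of positive atoms does, then $z=0$ in Theorem~\ref{thm:gain}(a) and $T=O(m/\varepsilon)$ is enough.

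The comparison with the standard estimator also becomes quantitative. If the relaxation time is at most $Cn$ and part (d) is applied to a smallest orbit, Theorem~\ref{thm:gain}(c) gives
\[
\MSE[\inc]\le(1+\varepsilon)\,\frac{Ck^2}{m}\,\MSE[\std].
\]

\section{MCMC without Orbit Enumeration}\label{sec:mcmc}

In applications the sample points usually come from a Markov chain. The algorithm of Theorem~\ref{thm:main}(a) returns $\rb$ on every input, so it needs no new analysis. The guarantees of the incomplete estimator carry over as follows.

\begin{theorem}\label{thm:mcmc}
For every joint distribution of the sample points, $\inc$ and $\rb$ have the same bias. If $0<\theta<1$ and the sample points are consecutive states of the stationary random-scan Gibbs sampler, then $\MSE[\inc]\le(1+\Gamma/T)\MSE[\rb]$. In particular, Theorem~\ref{thm:main}(c) and (d) hold for such sample points.
\end{theorem}

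Hence any burn-in period that bounds the bias of $\rb$, such as one derived from a quotient chain \citep{niepert13}, gives the same bound for $\inc$.

\section{Lower Bounds}

The exponent in Theorem~\ref{thm:main}(d) cannot be lowered by choosing or weighting the orbit elements more carefully. This is already so for fair coins, which are independent and have width $0$.

\begin{proposition}\label{prop:sharp}
Let $P$ be uniform on $\{0,1\}^n$, let $\G$ be the symmetric group, let $k\ge2$ be even, and let $\xq$ contain $k/2$ ones. Consider an estimator $\frac1N\sum_i\sum_{\A\in\Xq^\G}w_{i\A}f_\A(s_i)$ whose weights are independent of the sample points. Suppose that, for each $i$, the weights sum to $1$ and at most $T$ of them are nonzero. If its MSE is $O(\MSE[\rb])$, then $T=\Omega(n^2)$.
\end{proposition}

For unrestricted models the exponent must grow linearly with $k$, as it does in Theorem~\ref{thm:main}(a). This remains true if an arbitrary loss factor in the MSE is accepted. We use the exponential time hypothesis (ETH) in the following form \citep{ipz01}: there is a $\gamma>0$ such that satisfiability of 3-CNF formulas with $q$ clauses cannot be decided in time $O(2^{\gamma q})$.

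\begin{proposition}\label{prop:eth}
Assume ETH and let $k$ be sufficiently large. Consider a randomized algorithm that is given generators of $\G$, a query of $k$ binary variables, and $N\ge1$ sample points. If its MSE is at most a finite multiple of $\MSE[\rb]$ for every $\G$-invariant distribution, then its worst-case running time is not $O(N(n+R)^{\gamma k/3})$.
\end{proposition}

\section{Discussion}

The size of the query's orbit determines neither the cost nor the benefit of symmetry-aware estimation. In every model, the orbit average can be computed with a smaller worst-case exponent than enumeration gives. In models of bounded width whose Gibbs sampler has linear relaxation time, the gain lies between order $m$ and order $m^2$, where $m$ is the smallest orbit length of a query variable. Order $m^2$ operations per sample point then recover almost all of it.

The results are asymptotic, and we have run no experiments. The exact algorithm relies on fast matrix multiplication. The constant $\beta$ is doubly exponential in $k$, although it enters only the term linear in $m$. Bounded width excludes a transitivity formula on the queried predicate whose weight stays constant as the domain grows, and there only parts (a) and (b) of Theorem~\ref{thm:main} apply. We have not determined the best exponent for models of bounded width without weak dependence.

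\appendix

\section{Proof of Lemma~\ref{lem:orbit}}

\begin{proof}
Every right coset of $\G_k$ in $\G$ contains exactly one product $\g_k\cdots\g_1$ with $\g_j\in\mathcal{T}_j$, and these cosets correspond to the elements of $\Xq^\G$. Hence $(\g_1,\dots,\g_k)\mapsto\Xq^{\g_k\cdots\g_1}$ is a bijection from $\mathcal{T}_1\times\dots\times\mathcal{T}_k$ onto $\Xq^\G$. To sample, choose the $\g_j$ independently and uniformly, and apply them to the $k$ query variables with $k^2$ table lookups.

Now split $\Xq=\langle\A,\mathbf{B},\mathbf{C}\rangle$ into parts of lengths $a,b,b$. Let $\mathbf{B}'$ and $\mathbf{C}'$ range over all sequences of $b$ variables. Put $\Phi[\mathbf{B}',\mathbf{C}']=1$ if $\langle\mathbf{B}',\mathbf{C}'\rangle$ is the image of $\langle\mathbf{B},\mathbf{C}\rangle$ under one of the at most $n^{2b}$ products $\g_k\cdots\g_{a+1}$, and $0$ otherwise. These products fix $\A$. So every element of $\Xq^\G$ is uniquely of the form $\langle\A,\mathbf{B}',\mathbf{C}'\rangle^\g$, where $\Phi[\mathbf{B}',\mathbf{C}']=1$ and $\g$ is one of the at most $n^a$ products $\g_a\cdots\g_1$.

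Define $0/1$ matrices $Y$ and $Z$ with rows indexed by the pairs $(i,\g)$. Let $Y[(i,\g),\mathbf{B}']=1$ if $s_i$ assigns the first $a+b$ entries of $\xq$ to $\langle\A,\mathbf{B}'\rangle^\g$. Let $Z[(i,\g),\mathbf{C}']=1$ if $s_i$ assigns the last $b$ entries of $\xq$ to $(\mathbf{C}')^\g$. Then
\[
N\,|\Xq^\G|\;\rb=\sum_{(i,\g)}\sum_{\mathbf{C}'}(Y\Phi)[(i,\g),\mathbf{C}']\;Z[(i,\g),\mathbf{C}'] .
\]
Building the three matrices and forming the sum take $O(Nn^{a+b}+n^{2b})$ steps.
\end{proof}

\section{Proof of Lemma~\ref{lem:reset}}

\begin{proof}
We write $\Lambda(\F)$ as the covariance of $h$ with a function $\xi$, and we bound $\E[\xi^2]$ by means of the norm
\[
\|\phi\|_*:=\sum_{S\subseteq O}\max_s|D_S\phi(s)| .
\]

\emph{The norm.} Iterating $D_i(\phi\phi')=(D_i\phi)\phi'+(\phi\circ r_{\{i\}})D_i\phi'$ gives
\[
D_S(\phi\phi')=\sum_{U\subseteq S}\big((D_U\phi)\circ r_{S\setminus U}\big)\,D_{S\setminus U}\phi' .
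\]
Hence $\|\phi\phi'\|_*\le\|\phi\|_*\|\phi'\|_*$. As $\|1\|_*=1$, the exponential series gives $\|e^\phi\|_*\le e^{\|\phi\|_*}$. If $|\phi|\le1$ and $\phi$ depends only on the variables in $F$, then $\|\phi\|_*\le\sum_{S\subseteq F}2^{|S|}=3^{|F|}$.

\emph{The function $\xi$.} For $U\subseteq O$ and an assignment $y$ to $U$, let $s[y]$ be $s$ with the values on $U$ replaced by $y$. Put
\[
\zeta_U(s):=\I_{\{s=r_U(s)\}}\sum_y\exp\Big(\sum_{j:\,F_j\cap U\ne\emptyset}w_j\big(\phi_j(s[y])-\phi_j(r_U(s))\big)\Big).
\]
Since $\psi$ does not depend on $U$, we have $P(s)\zeta_U(s)=\I_{\{s=r_U(s)\}}\sum_yP(s[y])$. Thus $\E[\phi\,\zeta_U]=\E[\phi\circ r_U]$ for every $\phi$.

The $j$th difference of features lies in $[-1,1]$ and depends only on $F_j$, so each exponent has norm at most $|U|W$. There are at most $v^{|U|}$ assignments $y$, and the indicator has norm at most $3^{|U|}$. Therefore $\|\zeta_U\|_*\le(3ve^W)^{|U|}$. Define
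\[
\xi:=\sum_{S\in\F}\sum_{U\subseteq S}(-1)^{|S\setminus U|}\zeta_U .
\]
Then $\|\xi\|_*\le|\F|L^\ell$ by the binomial theorem, and for every $\phi$,
\begin{equation}\label{eq:adjoint}
\E[\phi\,\xi]=\sum_{S\in\F}\E[D_S\phi].
\end{equation}
Taking $\phi=1$ gives $\E[\xi]=0$, because the sets in $\F$ are nonempty. Taking $\phi=\xi$ gives $\E[\xi^2]\le\|\xi\|_*\le|\F|L^\ell$.

\emph{The covariance.} Let $\A=\Xq^\g$ with $\g\in\G$. The invariance of $P$ gives $\E[D_{S^\g}f_\A]=\E[D_Sf]$. Since $\F$ is invariant, \eqref{eq:adjoint} yields $\E[f_\A\xi]=\Lambda(\F)$. Averaging over $\A$, we obtain $\Lambda(\F)=\E[h\xi]=\E[(h-\theta)\xi]$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:cluster}}

\begin{proof}
Call a nonempty set of at most $k$ variables \emph{tight} if, in every partition of it into two nonempty parts, the parts are $\eta$-dependent. Singletons are tight, and $\G$ maps tight sets to tight sets.

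The sunflower lemma \citep{er60} states that among more than $\ell!\,(t-1)^\ell$ distinct sets of size $\ell$ there are $t$ whose pairwise intersections all equal one set $U$. Suppose that some variable lies in more than $\ell!\,t^\ell$ tight sets of size $\ell$. We obtain tight sets $U\cup U_1,\dots,U\cup U_t$ with $U,U_1,\dots,U_t$ pairwise disjoint. The set $U$ contains the variable. The $U_j$ are nonempty because the $t\ge2$ sets are distinct and of equal size. By tightness, $U$ and $U_j$ are $\eta$-dependent for all $j$, contrary to the assumption.

Join two variables by an edge if they lie in a common tight set. This graph on $\mathbf{X}$ is $\G$-invariant. By the preceding paragraph, each closed neighborhood has at most $\sum_{\ell\le k}\ell\cdot\ell!\,t^\ell\le(k+1)!\,t^k$ elements. All distances below are taken in this graph.

Start with $\rho=1$ and with each query variable as its own cluster. While two different clusters contain variables at distance at most $\rho$, merge these two clusters and triple $\rho$. At every stage, distances within a cluster are at most $\rho$. The process stops after at most $k-1$ merges, with $1\le\rho\le3^{k-1}$. Call two variables near if their distance is at most this final $\rho$. This proves (a) and (b).

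For (c), start with the set of all query variables as one piece. While some piece is not tight, split it into two nonempty parts that are not $\eta$-dependent. Each split changes the product of the marginals of the pieces by at most $\eta$ in total variation, and there are at most $k-1$ splits. Let $\tilde P$ be the final product. Every final piece is tight, so its variables are pairwise adjacent and lie in one cluster. Hence the clusters are independent under $\tilde P$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gain}}

\begin{proof}
In (a) and (b) we bound $\sigma^2$ from below and use $\Gamma\le\theta/\sigma^2$.

\medskip\noindent
(a) Take as reset value a value $c$ that attains the minimum $z$. Let $u$ be the number of query variables in $O$ to which $\xq$ assigns a value other than $c$. There are at least two values and at least one query variable in $O$, so $u\ge1$. For each of these $u$ variables $i$ we have $f\circ r_{\{i\}}=0$, and hence $D_{S\cup\{i\}}f=-D_Sf$ whenever $i\notin S$. Let $\Lambda_\ell$ be the value of $\Lambda$ on the family of all $\ell$-element subsets of $O$, so that $\Lambda_0=\theta$. Then
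\[
\sum_\ell\Lambda_\ell\,y^\ell=(1-y)^u\,p(y)
\]
for a polynomial $p$ of degree at most $z$. The coefficients $\kappa_j=\binom{u+j-1}{j}$ of $(1-y)^{-u}$ are positive and nondecreasing in $j$. The coefficient of $y^{z+1}$ in $p$ is zero, that is,
\[
\sum_{\ell=0}^{z+1}\kappa_{z+1-\ell}\,\Lambda_\ell=0 .
\]
Hence $\theta\le\sum_{\ell=1}^{z+1}|\Lambda_\ell|$, and $|\Lambda_\ell|\ge\theta/(z+1)$ for some $1\le\ell\le z+1$. Lemma~\ref{lem:reset} gives $\theta^2\le(z+1)^2(Lm)^{z+1}\sigma^2$.

\medskip\noindent
(b) Let $V_1,\dots,V_r$ be the clusters of Lemma~\ref{lem:cluster}. Name two values of the variables in $O$ as $0$ and $1$. Call $V_j$ \emph{pure} if $V_j\cap O$ is nonempty and $\xq$ assigns $1$ to all of $V_j\cap O$.

\emph{Case 1: no cluster is pure.} Use the reset value $1$. Let $\F$ consist of the nonempty subsets of $O$ that have at most $k$ elements, all pairwise near. This family is invariant. Each member can be listed, with repetitions, as a $k$-tuple whose entries are near the first entry, so $|\F|\le m\beta^{k-1}$.

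By Lemma~\ref{lem:cluster}(a), the members of $\F$ that consist of query variables are exactly the nonempty subsets of the sets $V_j\cap O$. Since $\sum_{S\subseteq U}D_Sf=f\circ r_U$, we get
\[
\Lambda(\F)=\sum_{j:\,V_j\cap O\ne\emptyset}\E\big[f\circ r_{V_j\cap O}-f\big].
\]
The sum has at least one term. As no cluster is pure, $f\circ r_{V_j\cap O}=0$ in every term. Thus $\Lambda(\F)\le-\theta$, and Lemma~\ref{lem:reset} gives $\theta^2\le L^k\beta^{k-1}m\,\sigma^2$.

\emph{Case 2: some cluster is pure.} Use the reset value $0$. Let $\F_1$ be the family of singletons in $O$, and let $\F_2$ be the family of pairs in $O$ that are not near. Both are invariant and have at most $m^2$ members.

Write $\tilde\E$, $\tilde\theta$ and $\tilde\Lambda$ for the quantities computed under $\tilde P$. Each $D_Sf$ is a signed sum of $2^{|S|}$ indicators of events determined by $\Xq$, and it vanishes unless $S$ consists of query variables. By Lemma~\ref{lem:cluster}(c),
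\begin{equation}\label{eq:transfer}
\tilde\theta\ge\theta-k\eta\ge\tfrac{15}{16}\theta,\qquad
|\Lambda(\F_\ell)-\tilde\Lambda(\F_\ell)|\le3^kk\eta\le\tfrac1{16}\theta\quad(\ell=1,2).
\end{equation}
Factor $f=f_1\cdots f_r$, where $f_j$ indicates agreement with $\xq$ on $V_j$. Since $\prod_j\tilde\E[f_j]=\tilde\theta>0$, we may define
\[
\alpha_j:=\sum_{i\in V_j\cap O}\frac{\tilde\E[D_if_j]}{\tilde\E[f_j]} .
\]
A pair of query variables in $O$ belongs to $\F_2$ exactly if it meets two clusters. The clusters are independent under $\tilde P$, so
\[
\tilde\Lambda(\F_1)=\tilde\theta\sum_j\alpha_j,\qquad
\tilde\Lambda(\F_2)=\tilde\theta\sum_{j<j'}\alpha_j\alpha_{j'} .
\]
For a pure cluster, $D_if_j=-f_j$ for all $i\in V_j\cap O$, and so $\alpha_j\le-1$. Therefore
\[
\bigg(\frac{\tilde\Lambda(\F_1)}{\tilde\theta}\bigg)^2-2\,\frac{\tilde\Lambda(\F_2)}{\tilde\theta}=\sum_j\alpha_j^2\ge1 .
\]
As $\frac19+\frac23<1$, some $\ell\in\{1,2\}$ has $|\tilde\Lambda(\F_\ell)|\ge\tilde\theta/3$. By \eqref{eq:transfer}, $|\Lambda(\F_\ell)|\ge\frac5{16}\theta-\frac1{16}\theta=\theta/4$. Lemma~\ref{lem:reset} gives $\theta^2\le16L^2m^2\sigma^2$.

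\medskip\noindent
(c) Suppose that $U,U_1,\dots,U_t$ are pairwise disjoint sets of size at most $k$, and that $U$ and $U_j$ are $\eta$-dependent for all $j$. Let $y$ range over the assignments to $U$ of positive probability. Choose an indicator $\chi_{j,y}$ of an event determined by $U_j$ such that
\[
\E[\chi_{j,y}\mid U=y]-\E[\chi_{j,y}]=\dtv(P_{U_j\mid U=y},P_{U_j}),
\]
and put $\chi_y:=\sum_j\chi_{j,y}$. The $P_U$-average of the right-hand side is $\dtv(P_{U\cup U_j},P_U\otimes P_{U_j})>\eta$. The function $\chi_y$ depends on at most $kt$ variables, and each of them enters only one indicator. So \eqref{eq:poincare} gives $\Var(\chi_y)\le Ckt/4$. Consequently,
\[
\eta t<\sum_y\Cov(\I_{\{U=y\}},\chi_y)\le\sum_y\sqrt{P_U(y)}\,\sqrt{Ckt/4}\le\sqrt{Ckv^kt/4}.
\]
Hence $t<Ckv^k/(4\eta^2)$, which proves the first claim.

For the second claim, let $\pi_i$ be the fraction of the sequences in $\Xq^\G$ that contain the variable $i$. Then $\sum_i\pi_i=k$. Each entry of a uniform sequence is uniform on an orbit of length at least $m$, so $\pi_i\le k/m$. The function $f_\A-\E_if_\A$ vanishes unless $\A$ contains $i$, and its second moment is at most $\theta(1-\theta)$. The triangle inequality in $L^2(P)$ gives $\E[(h-\E_ih)^2]\le\pi_i^2\,\theta(1-\theta)$. By \eqref{eq:poincare}, $\sigma^2\le C(k^2/m)\,\theta(1-\theta)$.
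\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(a) For $k\ge3$, let $b$ be the integer nearest to $k/3$ and let $a=k-2b$. Then $a,b\ge1$ and $|a-b|\le1$, so $a\ge b/2$. Apply Lemma~\ref{lem:orbit} to each sample point separately. By the second expression in \eqref{eq:mm}, $\omega(a,b,b)\le3k/4+1/4$.

For the second bound, let $\nu=\lceil k^2/\delta\rceil$, $b=\lfloor k/2\rfloor$ and $a=k-2b$. Divide the sample points into at most $2N/n^\nu$ batches of size at most $n^\nu$, and apply Lemma~\ref{lem:orbit} to each batch. By the first expression in \eqref{eq:mm}, $\omega(\nu+a,b,b)\le\nu+\lceil k/2\rceil+\delta/16$. In both cases the remaining work is linear in the sizes of the matrices and is within the stated bounds.

\medskip\noindent
(b) Given the sample points, the $f_{\A_{ij}}(s_i)$ are independent Bernoulli variables with means $h(s_i)$. So $\inc$ has conditional mean $\rb$ and conditional variance $\frac1{N^2T}\sum_ih(s_i)(1-h(s_i))$. Whenever each $s_i$ has distribution $P$, it follows that $\inc$ is unbiased and that
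\begin{equation}\label{eq:mse}
\MSE[\inc]=\MSE[\rb]+\frac{\E[h(1-h)]}{NT},\qquad\text{where }\E[h(1-h)]=\theta(1-\theta)-\sigma^2 .
\end{equation}
For independent sample points this gives $\MSE[\std]-\MSE[\inc]=(1-1/T)\,\E[h(1-h)]/N$. The inequality and the condition for strictness follow. The running time is given by Lemma~\ref{lem:orbit}.

\medskip\noindent
(c) and (d) Since $\MSE[\rb]=\sigma^2/N$, equation \eqref{eq:mse} gives $\MSE[\inc]\le(1+\Gamma/T)\MSE[\rb]$. Thus \eqref{eq:efficient} holds for every $T\ge\Gamma/\varepsilon$. Theorem~\ref{thm:gain}(a) gives $\Gamma=O(m^{\lfloor k/2\rfloor+1})$. Weak dependence is preserved when $t$ is increased, so in (d) we may assume $t\ge2$, and Theorem~\ref{thm:gain}(b) gives $\Gamma=O(m^2)$. The statement about the Gibbs sampler follows from Theorem~\ref{thm:gain}(c).
\end{proof}

\section{Proof of Theorem~\ref{thm:mcmc}}

\begin{proof}
The conditional mean of $\inc$ given the sample points is $\rb$, so the biases agree. The transition operator $\frac1n\sum_i\E_i$ is an average of orthogonal projections in $L^2(P)$, so it and all its powers are positive semidefinite. At stationarity, therefore, $\Cov(h(s_i),h(s_j))\ge0$ for all $i,j$, and $\MSE[\rb]\ge\sigma^2/N$. Equation \eqref{eq:mse} still holds, and its last summand is at most $\theta(1-\theta)/(NT)\le(\Gamma/T)\MSE[\rb]$ whenever $\Gamma$ is finite.
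\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
If $s$ has $n/2+Y$ ones, then
\[
h(s)=\frac{\prod_{j=0}^{k/2-1}\big((n/2-j)^2-Y^2\big)}{n(n-1)\cdots(n-k+1)} .
\]
This differs from its value at $Y=0$ by $O(Y^2/n^2)$. Since $\E[Y^4]=O(n^2)$, we have $\sigma^2=O(n^{-2})$, and so $\MSE[\rb]=O(1/(Nn^2))$.

Condition on the weights and fix $i$. Let $S$ be a set of $k$ variables. The Fourier--Walsh coefficient of $f_\A$ at $S$ is $(-1)^{k/2}2^{-k}$ if $\A$ lists $S$, and $0$ otherwise. Let $w_S$ be the sum of the $w_{i\A}$ over the sequences that list $S$. The $w_S$ sum to $1$, and at most $T$ of them are nonzero. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\Var\Big(\sum_\A w_{i\A}f_\A\Big)\ge4^{-k}\sum_Sw_S^2\ge\frac{4^{-k}}{T}.
\]
The estimator therefore has MSE at least $4^{-k}/(NT)$, and the claim follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:eth}}

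\begin{proof}
Take a 3-CNF formula with $q$ clauses over a set $J$ of at most $3q$ Boolean variables. Divide the clauses into $k$ blocks of at most $\lceil q/k\rceil$ clauses. Let $J_j\subseteq J$ be the set of variables that occur in block $j$. The model has one binary variable $X_{j,y}$ for each block $j$ and each $y\in\{0,1\}^{J_j}$, so $n\le k2^{3\lceil q/k\rceil}$.

Let $\g\in\{0,1\}^J$ act by sending $X_{j,y}$ to $X_{j,y'}$, where $y'$ is the sum modulo $2$ of $y$ and the restriction of $\g$ to $J_j$. These permutations form a group $\G$ with $R\le3q$ generators. The query is $X_{1,0}=\dots=X_{k,0}=1$. Let $s$ assign $1$ to $X_{j,y}$ exactly if $y$ satisfies block $j$. Then $h(s)$ is the fraction of all $\g\in\{0,1\}^J$ that satisfy the formula.

Let $P$ be uniform on the orbit of $s$. It is $\G$-invariant, and $h$ is constant on its support. So $\theta=h(s)$ and $\MSE[\rb]=0$. The algorithm must then have MSE zero, and it must return $\theta$ on every run of positive probability. Run it with $N=1$, the sample point $s$, and any fixed outcome of its random choices. The output is positive exactly if the formula is satisfiable. A running time of $O((n+R)^{\gamma k/3})$ is $O(2^{\gamma q})$ for fixed $k$. The construction takes time polynomial in $n$ and $q$, which is also $O(2^{\gamma q})$ when $k$ is sufficiently large. This contradicts ETH.
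\end{proof}

\end{document}
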